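# Graph Fourier Transform and Regularization via a Single Haar Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a signal over the trees of a random spanning forest gives, in expectation, its Tikhonov regularization. We ask how much of a graph's spectral structure is captured by one fixed family of nested averages, that is, by a Haar basis. We prove that every weighted graph on $n$ vertices has an orthonormal Haar basis in which the square root of its Laplacian is diagonal, up to a two-sided factor that is polylogarithmic in $n$ and independent of the weights. No exponent larger than $1/2$ is possible, and a logarithmic loss is necessary. It follows that every Laplacian is spectrally equivalent, up to polylogarithmic factors, to a matrix whose Fourier transform is within $\varepsilon$ of an $O(n)$-time Haar transform. The same construction turns graph total variation into a weighted $\ell_1$ norm of Haar coefficients. For polynomially bounded weights, the basis is found in nearly linear time.

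## I. Introduction

Signals on the vertices of a graph are analyzed in the eigenbasis of its Laplacian $L$ [1]. This basis is dense, and no analogue of the fast Fourier transform is known for general graphs.

**Smoothing by averaging.** Tikhonov regularization maps a signal $y$ to $K_qy$, where $K_q=q(L+qI)^{-1}$. Building on [2], Pilavcı, Amblard, Barthelmé and Tremblay [3] show that $K_q=\mathbb E[S_q]$, where $S_q$ averages over each tree of a random spanning forest. They name multilevel representations and the whole regularization path as next steps. Their identity gives, for $0<s<1$,

$$L^s=\frac{\sin \pi s}{\pi}\int_0^\infty \mathbb E[I-S_q]\,q^{s-1}\,dq. \tag{1}$$

Replace the random partitions in Eq. (1) by one nested family of partitions. The right-hand side becomes diagonal in a Haar basis, whose transform costs $O(n)$ operations. This suggests the question studied here: *for which $s$ is $L^s$, on every graph, comparable to a single matrix that is diagonal in a Haar basis?*

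**Classical approaches.** On regular meshes, piecewise constant multilevel norms describe the Sobolev spaces of order $\pm1/2$ up to logarithms [4], and Haar coefficients nearly characterize bounded variation [5]. Much less is known on general graphs.

- Sparse factorizations of the Fourier matrix [6] and aggregation-based transforms [7] are assessed mainly by experiment.
- Spectral graph wavelets [8] are redundant, and diffusion wavelets [9] are fast under assumptions on the geometry and the spectrum.
- The Haar bases of [10] characterize smoothness in a tree metric rather than in the graph.
- Spanning tree wavelets [11] and random forest wavelets [12] come with one-sided sparsity or approximation bounds.

Two-sided equivalence asks for more than approximation. Smooth signals must have small high-frequency coefficients, and every combination of low-frequency basis vectors must also be smooth. Sparse Cholesky factors [13] give two-sided bounds, but they are not orthogonal and so do not define frequencies.

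**Cuts and trees.** Higher-order Cheeger inequalities [14], [15] produce sparse cuts from small eigenvalues, and [16] approximates one smooth signal by a step function. The closest tool is Räcke's theorem [17], by which one tree approximates all cuts of a graph. Maggs *et al.* [18] use this tree to precondition $L$, but their bound involves path lengths that can be polynomial in $n$. We show that this obstacle disappears for $\sqrt L$.

**Contributions.**

- Every weighted graph has a Haar basis that diagonalizes $\sqrt L$ up to a factor $O(\log^{13}n)$ (Theorem 1). To our knowledge, no fast orthonormal transform was known to have a two-sided polylogarithmic guarantee on all graphs.
- A small rotation of this basis is exactly bandlimited, and diagonalizes $L$ itself up to polylogarithmic factors (Theorem 2).
- Total variation is equivalent to a weighted $\ell_1$ norm in a Haar basis (Theorem 3).
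- For $s>1/2$ the loss must be polynomial, and for $s=1/2$ at least logarithmic (Proposition 6). The threshold in the question above is therefore exactly $1/2$.

The results are structural, and the powers of $\log n$ are not optimized.

**Organization of the paper.** Section II collects background. Section III proves the main theorem, and Section IV applies it to the Fourier transform and to regularization. Section V gives lower bounds and a run-time analysis. Section VI concludes.

## II. Background on hierarchies

### A. Graph theory

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $n\ge2$ vertices, with $m$ edges, positive weights $w$ and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $\preceq$ for the Loewner order and $\bar f_A$ for the mean of $f$ on $A$. Implicit constants are absolute unless stated otherwise.

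We also use a second connected graph $\mathcal H$ on $\mathcal V$, with weights $a_{uv}\ge0$. For $p\in\{1,2\}$, set

$$E_p(f)=\sum_{\{u,v\}}a_{uv}|f(u)-f(v)|^p,\qquad c(A)=E_1(\mathbf 1_A).$$

The coarea formula reads $E_1(f)=\int c(\{f>t\})\,dt$. Since $E_1$ is a seminorm, $c$ is subadditive on disjoint unions, and $c(A\setminus X)\le c(A)+c(X)$ for $X\subset A$. For any partition $\mathcal P$ of $\mathcal V$ and numbers $x_A$,

$$E_p\Big(\sum_{A\in\mathcal P}x_A\mathbf 1_A\Big)\le 2^{p-1}\sum_{A\in\mathcal P}c(A)|x_A|^p. \tag{2}$$

### B. Haar bases

Start from the singletons and merge two current sets at a time until only $\mathcal V$ remains. The merge of $X$ and $Y$ defines the vector

$$\psi=\sqrt{\frac{|X||Y|}{|X|+|Y|}}\left(\frac{\mathbf 1_X}{|X|}-\frac{\mathbf 1_Y}{|Y|}\right).$$

Together with $\psi_1=\mathbf 1/\sqrt n$, these $n-1$ vectors form an orthonormal basis $\Psi=(\psi_1|\cdots|\psi_n)$, called a *Haar basis*. The sets need not be connected. The coefficient $\langle\psi,f\rangle$ is a multiple of $\bar f_X-\bar f_Y$, so one pass through the merges applies $\Psi$ or $\Psi^\top$ in $O(n)$ operations.

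### C. Decomposition trees

Let $\mathcal R_0,\dots,\mathcal R_h$ be increasingly coarse partitions, where $\mathcal R_0$ consists of singletons and only $\mathcal R_h$ equals $\{\mathcal V\}$. Their cells, tagged by level, form a rooted tree with leaf set $\mathcal V$. Give the edge from a node $T$ to its parent $T^+$ the weight $c(T)$, and define

$$\mathcal T_p(f)=\min_g\sum_{T\ne\mathcal V}c(T)\,|g(T)-g(T^+)|^p,$$

where $g$ ranges over extensions of $f$ from the leaves to all nodes.

**Räcke's theorem** [17]. *For every $\mathcal H$ there is such a tree with $h=O(\log n)$, for which every set of demands between leaves that can be routed within the tree's capacities can be routed in $\mathcal H$ with congestion $\alpha=O(\log^3n)$.*

By the max-flow min-cut theorem, this gives $\mathcal T_1(\mathbf 1_A)\le\alpha\,c(A)$. As $\mathcal T_1$ is a seminorm that vanishes on constants, the coarea formula yields

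$$\mathcal T_1(f)\le\alpha E_1(f)\quad\text{for all }f. \tag{3}$$

We fix this tree and use only Eq. (3) and the bound on $h$.

### D. Useful properties of $\sqrt L$

The matrix $K_q$ is symmetric, entrywise nonnegative and stochastic, and $I-K_q\preceq L/q$. By Eq. (1), $\sqrt L$ is the Laplacian of the connected graph with weights

$$a_{uv}=\frac1\pi\int_0^\infty K_q(u,v)\,q^{-1/2}\,dq. \tag{4}$$

For this choice of $\mathcal H$, we have $E_2(f)=f^\top\sqrt L f$.

## III. Haar based approximation of $\sqrt L$

We first show that $\sqrt L$ is spectrally close to a tree. We then regroup the vertices so that uniform averages can be used on that tree, and finally choose the order of the merges.

### A. From $\sqrt L$ to a tree

In this subsection, $\mathcal H$ is given by Eq. (4). The next proof applies the squaring step of Cheeger's inequality separately to each frequency octave.

**Proposition 1.** *For every $f$ there are finitely many functions $\phi_i$ such that*

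$$(f(u)-f(v))^2\le\sum_i|\phi_i(u)-\phi_i(v)|\quad\text{for all }u,v,\qquad \sum_iE_1(\phi_i)\le O(\log^2n)\,f^\top\sqrt Lf.$$

*Proof.* Assume $f^\top\sqrt Lf=1$. For $j\in\mathbb Z$, let $f_j$ be the projection of $f$ on the eigenvectors with $\sqrt\lambda\in(2^{j-1},2^j]$. Then

$$\sum_j2^j\|f_j\|^2\le2,\qquad f_j^\top Lf_j\le4^j\|f_j\|^2.$$

*Step 1: flattening heavy edges.* Call an edge $j$-heavy if its weight $w$ exceeds $4^jn^{10}$. Let $I_j\subset\mathbb R$ be the union, over $j$-heavy edges $uv$, of the intervals between $f_j(u)$ and $f_j(v)$. By Cauchy–Schwarz, its length is at most $n^{-4}\|f_j\|$. Define

$$g_j(u)=\int_0^{f_j(u)}\mathbf 1_{\mathbb R\setminus I_j}(t)\,dt.$$

Then $g_j$ is constant across $j$-heavy edges, $\|g_j\|\le\|f_j\|$, and $g_j^\top Lg_j\le4^j\|f_j\|^2$. The increments of $f_j$ and $g_j$ between any two vertices differ by at most $n^{-4}\|f_j\|$.

*Step 2: the cost of one octave.* Put $\xi_j=g_j|g_j|$. For real $x,y$,

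$$\tfrac12(x-y)^2\le\big|x|x|-y|y|\big|\le|x-y|(|x|+|y|). \tag{5}$$

We bound $V(q)=\sum_{\{u,v\}}K_q(u,v)|\xi_j(u)-\xi_j(v)|$ in three ways.

- Since $K_q$ is stochastic, $V(q)\le\|f_j\|^2$.
- By Eq. (5) and Cauchy–Schwarz, $V(q)\le\sqrt2\,\|g_j\|\,(g_j^\top(I-K_q)g_j)^{1/2}\le\sqrt{2\cdot4^j/q}\,\|f_j\|^2$.
- Applying $I-K_q\preceq L/q$ to the indicators of the sets $\{\xi_j>t\}$ gives $V(q)\le q^{-1}\sum_{\{u,v\}} w_{uv}|\xi_j(u)-\xi_j(v)|$. Heavy edges contribute nothing, so $V(q)\le4^jn^{11}\|f_j\|^2/q$.

Substitute $q=4^jr$ in Eq. (4) and split the integral at $r=1$ and $r=n^{22}$:

$$E_1(\xi_j)\le\frac{2^j\|f_j\|^2}{\pi}\int_0^\infty\min\Big(1,\sqrt{2/r},\frac{n^{11}}r\Big)\frac{dr}{\sqrt r}=O(\log n)\,2^j\|f_j\|^2. \tag{6}$$

*Step 3: each pair sees few octaves.* Fix a maximum-weight spanning tree $\tau$ of $\mathcal G$. Given $u\ne v$, let $\sigma^2$ be the least weight on their path in $\tau$. Split the octaves into three groups.

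- Those with $2^j>n^3\sigma$ sum to a function of squared norm at most $2/(n^3\sigma)$. Its increment between $u$ and $v$ is at most $2(n^3\sigma)^{-1/2}$.
- Those with $2^j<\sigma/n^4$ sum to a function whose $L$-energy is at most $\sigma/n^4$. By Cauchy–Schwarz along the path, its increment is at most $(n^3\sigma)^{-1/2}$.
- At most $J=7\log_2n+1$ octaves remain. As $\|f_j\|\le2^{(1-j)/2}$, replacing these $f_j$ by $g_j$ changes the total increment by at most $5n^{-2}\sigma^{-1/2}$.

With Eq. (5), we obtain

$$(f(u)-f(v))^2\le4J\sum_j|\xi_j(u)-\xi_j(v)|+\frac{128}{n^3\sigma}.$$

For an edge $e\in\tau$, let $A_e$ be one component of $\tau-e$. Take as the $\phi_i$ the functions $4J\xi_j$ and $128\,n^{-3}w_e^{-1/2}\mathbf 1_{A_e}$. The first claim follows, because the lightest edge of the path separates $u$ from $v$.

By Eq. (6), the functions $4J\xi_j$ have total cost $O(\log^2n)$. Every edge of $\mathcal G$ leaving $A_e$ has weight at most $w_e$. Hence $c(A_e)\le\|\mathbf 1_{A_e}\|\,\|\sqrt L\mathbf 1_{A_e}\|\le n^{3/2}\sqrt{w_e}$, and the other functions have total cost at most $128$. ∎

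**Proposition 2.** *For every $f$,*

$$\frac1{2h}\,f^\top\sqrt Lf\le\mathcal T_2(f)\le O(\alpha\log^2n)\,f^\top\sqrt Lf.$$

*Proof.* Two leaves are joined by at most $2h$ tree edges, and the pairs whose path uses the edge above $T$ have total weight $c(T)$. Cauchy–Schwarz gives the first inequality.

For the second, extend each $\phi_i$ of Proposition 1 to the tree so as to attain $\mathcal T_1(\phi_i)$. For nodes $x,y$, let $\rho(x,y)=\sum_i|\phi_i(x)-\phi_i(y)|$. On the leaves, $f$ is 1-Lipschitz for the pseudometric $\sqrt\rho$. So is its McShane extension $g(x)=\min_u\big(f(u)+\sqrt{\rho(x,u)}\big)$. By Eq. (3),

$$\mathcal T_2(f)\le\sum_Tc(T)\rho(T,T^+)=\sum_i\mathcal T_1(\phi_i)\le\alpha\sum_iE_1(\phi_i).\qquad∎$$

**A remark.** By Proposition 1 and the coarea formula, any graph whose cuts are at most those of $\sqrt L$ has Laplacian at most $O(\log^2n)\sqrt L$. For $L$ itself the corresponding factor can be $n-1$, as a path and a single edge joining its ends show.

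### B. From a tree to uniform averages

Now let $\mathcal H$ be arbitrary. The best value $g(T)$ in $\mathcal T_p(f)$ may depend mostly on a few well-connected vertices of $T$, whereas a Haar basis uses uniform averages. We therefore assign each vertex a share of the capacity $c(T)$, and group the vertices with equal shares. For a function $\theta$, write $\theta(A)=\sum_{u\in A}\theta(u)$.

**Proposition 3.** *There are functions $\theta_0,\dots,\theta_{h-1}$ on $\mathcal V$ with values in $\{2^i:i\in\mathbb Z\}$ such that the following holds. Set $\theta_h=0$, and let $\mathcal P_\ell$ be obtained by splitting each $T\in\mathcal R_\ell$ into the level sets of $\theta_\ell$. Then:*

*(a) for $\ell\ge1$ and $T\in\mathcal R_\ell$, there is a number $t_T$ with $\theta_\ell=\min(\theta_{\ell-1},t_T)$ on $T$;*

*(b) $\theta_\ell(T)\le2c(T)$ for all $T\in\mathcal R_\ell$;*

*(c) $c(A)\le\beta\,\theta_\ell(A)$ for all $A\in\mathcal P_\ell$, where $\beta=O(\log^2n)$.*

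*Proof.* Let $b=\lceil\log_2(4n(h+1))\rceil$, $\beta=9(h+1)b$ and $\Gamma_\ell=(1+1/h)^\ell\le3$. We use induction on $\ell$, with one more invariant:

(d) for $T\in\mathcal R_\ell$ and any $t$, the set $X=\{u\in T:\theta_\ell(u)\le t\}$ satisfies $c(X)\le\Gamma_\ell\,\theta_\ell(X)$.

Let $\theta_0(u)$ be the least power of two that is at least $c(\{u\})$. Then (b)–(d) hold at level $0$. Level $h$ is trivial, since $c(\mathcal V)=0$.

Take $T\in\mathcal R_\ell$ with $1\le\ell<h$, and write $\theta=\theta_{\ell-1}$. By subadditivity over the children of $T$, level sets of $\theta$ in $T$ satisfy the inequality in (c). Likewise, sublevel sets satisfy the inequality in (d) with constant $\Gamma_{\ell-1}$. In particular, $c'=c(T)/\Gamma_{\ell-1}$ satisfies $0<c'\le\theta(T)$. Define

$$F(t)=\sum_{u\in T}\min(\theta(u),t),\qquad N(t)=|\{u\in T:\theta(u)\ge t\}|.$$

Let $t_0\le t_1$ be the least powers of two with $F(t_0)\ge c'h/(h+1)$ and $F(t_1)\ge c'$. Then $t_1\le\max_T\theta$, so

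$$t_1\le F(t_1)\le2F(t_1/2)<2c'.$$

For a power of two $t$, we have $F(t)-F(t/2)=tN(t)/2$. Summing over powers of two gives

$$\sum_{t_0\le t\le t_1}\frac{tN(t)}2=F(t_1)-F(t_0/2)>\frac{c'}{h+1}.$$

The terms with $t\le c'/(2n(h+1))$ total at most $c'/(2(h+1))$, and at most $b$ other terms occur. So some power of two $t_T\in[t_0,t_1]$ satisfies

$$t_TN(t_T)\ge\frac{c'}{(h+1)b}. \tag{7}$$

Define $\theta_\ell$ on $T$ by (a). Then $\theta_\ell(T)=F(t_T)<2c'$, which gives (b).

Level and sublevel sets below $t_T$ keep their values, so they still satisfy (c) and (d). The only other sublevel set is $T$, and $c(T)\le\Gamma_\ell F(t_0)\le\Gamma_\ell\,\theta_\ell(T)$.

The only other level set is $A=T\setminus X$, where $X=\{u\in T:\theta(u)<t_T\}$. Here $c(X)\le\Gamma_{\ell-1}F(t_T)\le2c(T)$. By Eq. (7),

$$c(A)\le3c(T)\le9c'\le\beta\,t_TN(t_T)=\beta\,\theta_\ell(A).\qquad∎$$

By (a), the partitions $\mathcal P_\ell$ are nested, and run from the singletons to $\{\mathcal V\}$. For a cell $B\in\mathcal P_\ell$ with $\ell\ge1$, its children are the cells $A\in\mathcal P_{\ell-1}$ inside it. Define

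$$Q_B(f)=\min_{z\in\mathbb R}\sum_{A\text{ child of }B}\theta_{\ell-1}(A)\,|\bar f_A-z|^p,\qquad Q(f)=\sum_{\ell=1}^h\sum_{B\in\mathcal P_\ell}Q_B(f).$$

**Proposition 4.** *For $p\in\{1,2\}$ and every $f$,*

$$E_p(f)\le2(4h)^{p-1}\beta\,Q(f),\qquad Q(f)\le2h^p\,\mathcal T_p(f).$$

*Proof.* Let $z_B$ attain $Q_B(f)$, and let $A^+$ denote the parent of $A$. Telescoping gives

$$f-\bar f_{\mathcal V}\mathbf 1=\sum_{\ell=1}^h\Big[\sum_{A\in\mathcal P_{\ell-1}}(\bar f_A-z_{A^+})\mathbf 1_A-\sum_{B\in\mathcal P_\ell}(\bar f_B-z_B)\mathbf 1_B\Big].$$

The function $\theta_\ell$ is constant on $B$ and at most $\theta_{\ell-1}$. So Jensen's inequality gives $\theta_\ell(B)|\bar f_B-z_B|^p\le Q_B(f)$. By Eq. (2) and (c), each of the two inner sums has energy $E_p$ at most $2^{p-1}\beta\sum_{B\in\mathcal P_\ell}Q_B(f)$. Adding these $2h$ functions costs a factor $(2h)^{p-1}$, which proves the first inequality.

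Let $g$ attain $\mathcal T_p(f)$, and let $T_i(u)\in\mathcal R_i$ contain $u$. In $Q_B$, choose $z=g(T)$, where $B\subset T\in\mathcal R_\ell$. Since $\theta_{\ell-1}$ is constant on each child, Jensen's inequality and then (a) give

$$\begin{aligned}\sum_{B\in\mathcal P_\ell}Q_B(f)&\le\sum_u\theta_{\ell-1}(u)\,|f(u)-g(T_\ell(u))|^p\\&\le h^{p-1}\sum_{i<\ell}\sum_u\theta_i(u)\,|g(T_i(u))-g(T_{i+1}(u))|^p.\end{aligned}$$

By (b), this is at most $2h^{p-1}\mathcal T_p(f)$. Sum over $\ell$. ∎

### C. From uniform averages to Haar vectors

**Proposition 5.** *Let $\nu=\lceil\log_2n\rceil+1$. The children of each cell $B$ can be merged two at a time, and the resulting Haar vectors given weights $\gamma_\psi>0$, so that $H_B(f)=\sum_\psi\gamma_\psi|\langle\psi,f\rangle|^p$ satisfies*

$$Q_B(f)\le2\nu^pH_B(f),\qquad H_B(f)\le6\nu\,Q_B(f)\qquad\text{for all }f.$$

*Proof.* Group the children by their value of $\theta_{\ell-1}$. This gives sets $C_1,C_2,\dots$ with distinct values $t_1,t_2,\dots$. Number them so that $\kappa_i=t_i|C_i|$ is nonincreasing. Then

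$$\sum_{j\ge i}\kappa_j\le\nu\kappa_i. \tag{8}$$

Indeed, $t_j\le\kappa_j\le\kappa_i$ for $j\ge i$. At most $\nu-1$ powers of two lie in $(\kappa_i/n,\kappa_i]$, and the groups with $t_j\le\kappa_i/n$ contribute at most $\kappa_i$ in total.

Let $x$ equal $\bar f_A$ on each child $A$, and let $y_i=\bar f_{C_i}$. Define the variation within and between groups by

$$W=\sum_it_i\sum_{u\in C_i}|x(u)-y_i|^p,\qquad Z=\min_z\sum_i\kappa_i|y_i-z|^p.$$

Jensen's inequality and the triangle inequality give

$$Z\le Q_B,\qquad W\le2^pQ_B,\qquad Q_B\le2^{p-1}(W+Z). \tag{9}$$

*Within groups.* Merge the children in $C_i$ along a binary tree of depth less than $\nu$. Give each resulting vector the weight $\gamma_\psi=t_i\|\psi\|_p^p$, and let $W'$ be the total contribution of these vectors to $H_B$. On $C_i$ we have $x-y_i=\sum_\psi\langle\psi,f\rangle\psi$.

For $p=2$, orthogonality gives $W'=W$. For $p=1$, the triangle inequality gives $W\le W'$. Moreover, the terms at one depth have disjoint supports and sum to a difference of two averaging operators applied to $x-y_i$. Averaging contracts the $\ell_1$ norm, so $W'\le2\nu W$.

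*Between groups.* For $i=2,3,\dots$, merge $C_i$ with $U_{i-1}=C_1\cup\dots\cup C_{i-1}$. The Haar coefficient is a multiple of $d_i=y_i-\bar f_{U_{i-1}}$. Choose the weights so that these vectors contribute $Z'=\sum_{i\ge2}\kappa_i|d_i|^p$.

For any $z$, we have $|d_i|^p\le2^{p-1}\sum_{j\le i}|y_j-z|^p$. So Eq. (8) gives $Z'\le2\nu Z$. Conversely,

$$y_i-y_1=d_i+\sum_{2\le j<i}r_jd_j,\qquad r_j=\frac{|C_j|}{|U_j|}\le1,\qquad\sum_{j\ge2}r_j\le\ln n\le\nu-1.$$

Hence $|y_i-y_1|^p\le\nu^{p-1}\sum_{2\le j\le i}|d_j|^p$, and Eq. (8) gives $Z\le\nu^pZ'$. Since $H_B=W'+Z'$, Eq. (9) completes the proof. ∎

The merges in all the cells define a Haar basis. Let $H(f)=\sum_BH_B(f)=\sum_{i\ge2}\gamma_i|\langle\psi_i,f\rangle|^p$. Propositions 4 and 5 give

$$E_p(f)\le O(\log^{2p+1}n)\,H(f),\qquad H(f)\le O(\log^{p+1}n)\,\mathcal T_p(f). \tag{10}$$

**Theorem 1.** *Every connected weighted graph has a Haar basis $\Psi$ and frequencies $\omega_1=0$ and $\omega_2,\dots,\omega_n>0$ such that $\Omega=\Psi\,\mathrm{diag}(\omega)\,\Psi^\top$ satisfies*

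$$\Omega\preceq\sqrt L\preceq\Lambda\,\Omega,\qquad\Lambda=O(\log^{13}n).$$

*Proof.* Take $p=2$ and $\mathcal H$ from Eq. (4). Eq. (10) and Proposition 2 give

$$f^\top\sqrt Lf\le O(\log^5n)\,H(f),\qquad H(f)\le O(\alpha\log^5n)\,f^\top\sqrt Lf.$$

Rescale the $\gamma_i$ by a common factor and use $\alpha=O(\log^3n)$. ∎

**A remark.** By the Löwner–Heinz inequality, the same basis gives $\Omega^{2s}\preceq L^s\preceq\Lambda^{2s}\Omega^{2s}$ for all $0<s\le1/2$. After sorting the frequencies, $\omega_i\le\sqrt{\lambda_i}\le\Lambda\omega_i$ for every $i$.

## IV. Haar bases for other graph problems

### A. A fast graph Fourier transform

Haar vectors have jumps, which prevents them from diagonalizing $L$ itself. A small rotation removes this defect.

**Theorem 2.** *Let $\Psi,\omega,\Lambda$ be as in Theorem 1, let $0<\varepsilon\le1$, and put $M=3200\Lambda/\varepsilon^2$. There is an orthonormal basis $\Phi=(\varphi_1|\cdots|\varphi_n)$ with $\varphi_1=\psi_1$ such that:*

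1. *$\|\Phi-\Psi\|\le\varepsilon$ in operator norm;*
2. *each $\varphi_i$ is a combination of eigenvectors of $L$ with $\omega_i/M^3\le\sqrt\lambda\le M^3\omega_i$;*
3. *the matrix $\tilde L=\Phi\,\mathrm{diag}(\omega^2)\,\Phi^\top$ satisfies $(2M^6)^{-1}L\preceq\tilde L\preceq2M^6L$.*

*Proof.* Work on $\mathbf 1^\perp$. Let $\Pi(\cdot)$ and $P(\cdot)$ be the spectral projectors of $\sqrt L$ and $\Omega$. If $f$ is in the range of $\Pi(\le x)$, then $y\|P(>y)f\|^2\le f^\top\Omega f\le x\|f\|^2$. The same argument applies with the roles exchanged, so

$$\|P(>y)\,\Pi(\le x)\|,\ \ \|\Pi(>y)\,P(\le x)\|\le\sqrt{\Lambda x/y}. \tag{11}$$

Put $\delta=\sqrt{2\Lambda/M}=\varepsilon/40$, $t_k=M^{2k}$ and $P_k=P(\le t_k)$ for $k\in\mathbb Z$. Fix a cutoff $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$A_k=\chi\Big(\frac{2\sqrt L}{Mt_k}\Big),\qquad B_k=I-\chi\Big(\frac{M\sqrt L}{t_k}\Big),\qquad\tilde P_k=I-B_k(I-A_kP_kA_k)B_k.$$

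By Eq. (11), $\|(I-A_k)P_k\|\le\delta$ and $\|(I-B_k)(I-P_k)\|\le\delta$. Thus $\|\tilde P_k-P_k\|\le4\delta$. Let $P'_k$ project on the eigenvectors of $\tilde P_k$ with eigenvalue above $1/2$. Then $\|P'_k-P_k\|\le8\delta$.

The matrix $\tilde P_k$ fixes the eigenvectors of $L$ with $\sqrt\lambda\le t_k/M$, and annihilates those with $\sqrt\lambda\ge Mt_k$. Therefore

$$\Pi(\le t_k/M)\preceq P'_k\preceq\Pi(<Mt_k), \tag{12}$$

and the projectors $P'_k$ increase with $k$.

Set $D_k=P_{k+1}-P_k$, $D'_k=P'_{k+1}-P'_k$ and $Y=\sum_kD'_kD_k$. If $|k-l|=1$, then $\|D'_kD_l\|\le8\delta$. If $|k-l|\ge2$, Eqs. (11) and (12) give $\|D'_kD_l\|\le\delta M^{2-|k-l|}$.

For fixed $r$, the terms of $\sum_kD'_kD_{k+r}$ have orthogonal row spaces and orthogonal column spaces. The norm of this sum is thus the largest norm of a term. Summing over $r\ne0$ gives $\|I-Y\|\le20\delta=\varepsilon/2$.

As in the standard perturbation theory of projectors, take the polar factor $U=Y(Y^\top Y)^{-1/2}$. It is orthogonal, and $\|U-I\|\le2\|Y-I\|\le\varepsilon$. Since $YD_k=D'_kY$ and $Y^\top Y$ commutes with $D_k$, we have $UD_k=D'_kU$. Put $\varphi_i=U\psi_i$ for $i\ge2$. This proves claim 1.

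If $\omega_i\in(t_k,t_{k+1}]$, then $\varphi_i$ lies in the range of $D'_k$. By Eq. (12), this range involves only eigenvectors with $\sqrt\lambda\in(M^{2k-1},M^{2k+3})$. This proves claim 2.

These bands are disjoint for indices of equal parity. Separating even and odd $k$ gives, for $s=\pm1$,

$$f^\top L^sf\le2\sum_k(D'_kf)^\top L^s(D'_kf)\le2M^6f^\top\tilde L^sf.$$

Inversion reverses the Loewner order, so claim 3 follows. ∎

### B. Tikhonov regularization

By claim 1, every bounded filter $\zeta$, continuous or not, satisfies

$$\big\|\zeta(\tilde L)-\Psi\,\mathrm{diag}(\zeta(\omega_i^2))\,\Psi^\top\big\|\le2\varepsilon\sup|\zeta|.$$

In particular, multiplying the Haar coefficients of $y$ by $q/(q+\omega_i^2)$ gives a signal within $2\varepsilon\|y\|$ of

$$\operatorname*{argmin}_z\ q\|y-z\|^2+z^\top\tilde Lz.$$

This takes $O(n)$ operations for any $y$ and any $q$, with no further access to the graph. One basis therefore serves the whole regularization path. The guarantee is a backward-error bound: the penalty is equivalent to $z^\top Lz$, but the output need not be close to $K_qy$.

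### C. $\ell_1$-regularization

The $\ell_1$ penalty considered in [3] is $E_1$ with $a_{uv}=\sqrt{w_{uv}}$.

**Theorem 3.** *Every connected weighted graph $\mathcal H$ has a Haar basis and weights $\gamma_i>0$ such that, for all $f$,*

$$\sum_{i\ge2}\gamma_i|\langle\psi_i,f\rangle|\le E_1(f)\le O(\log^8n)\sum_{i\ge2}\gamma_i|\langle\psi_i,f\rangle|.$$

*Proof.* Combine Eq. (10) for $p=1$ with Eq. (3), and rescale. ∎

Soft thresholding of Haar coefficients thus solves exactly, in $O(n)$ operations, a denoising problem whose penalty is equivalent to total variation. This basis may differ from that of Theorem 1.

## V. Limits and run time

### A. Lower bounds

**Proposition 6.** *Let $n\ge3$, and suppose $\Omega\preceq L^s\preceq\Lambda\Omega$ with $\Omega$ diagonal in a Haar basis.*

1. *On the unweighted cycle with $1/2<s\le1$, we have $\Lambda\ge n^{2s-1}/(4\pi^2)$.*
2. *On the unweighted cycle with $s=1/2$, we have $\Lambda\ge\log_3n/(144\pi^2)$.*
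3. *On the unweighted star with $s=1/2$, if every merge produces a connected set, then $\Lambda\ge\sqrt n/8$.*

*Proof.* On the cycle, the nonconstant Haar vector $\psi$ of least frequency satisfies

$$\psi^\top L^s\psi\le\Lambda\lambda_2^s\le\Lambda(2\pi/n)^{2s}. \tag{13}$$

Let $X$ be the smaller of its two sets, and let $k=|X|\le n/2$. Up to sign, $\psi\ge(2k)^{-1/2}$ on $X$ and $\psi\le0$ elsewhere. At least two edges leave $X$, so $\psi^\top L\psi\ge2/n$. As $\lambda_n\le4$, we have $L^s\succeq L/2$, and claim 1 follows.

For claim 2, let $\Delta(r)=|X\triangle(X+r)|$, with addition modulo $n$. The Fourier series of $2|\sin(x/2)|$ gives

$$\mathbf 1_X^\top\sqrt L\,\mathbf 1_X=\frac4\pi\sum_{r\ge1}\frac{\Delta(r)}{4r^2-1}\ge\frac1\pi\sum_{r\ge1}\frac{\Delta(r)}{r^2}.$$

The function $\Delta$ is even and subadditive, and its mean over a period is $2k(n-k)/n\ge k$. So for each integer $1\le R\le n$, some $1\le r\le R$ has $\Delta(r)\ge kR/(2n)$. Summing $\Delta(r)\le\Delta(r')+\Delta(r'+r)$ over $R<r'\le2R$ gives

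$$\sum_{R<r'\le3R}\frac{\Delta(r')}{r'^2}\ge\frac k{36n}.$$

Now sum over $R=1,3,9,\dots\le n$. Since $\sqrt L$ is a Laplacian,

$$\psi^\top\sqrt L\psi\ge\frac{\mathbf 1_X^\top\sqrt L\,\mathbf 1_X}{2k}\ge\frac{\log_3n}{72\pi n}.$$

Comparison with Eq. (13) proves claim 2.

On the star, the first merge joins the center to a leaf $u$. Its vector $\psi$ has squared inner product at least $1/2$ with the unit eigenvector of eigenvalue $n$. Its frequency therefore satisfies $\Lambda\omega\ge\sqrt n/2$. For another leaf $v$, the signal $f=\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$ gives $\omega/2\le f^\top\Omega f\le f^\top\sqrt Lf=2$. Claim 3 follows. ∎

Claim 3 shows that nested spanning forests, which suggested the question, cannot themselves achieve Theorem 1. Disconnected cells are necessary.

### B. Run-time analysis

We write $\tilde O$ to hide powers of $\log n$, and use three published randomized algorithms for graphs with polynomially bounded weights.

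- Any Schur complement of a Laplacian can be approximated within a factor $2$, in the Loewner order, by a Laplacian with $\tilde O(n)$ edges in time $\tilde O(m)$ [19].
- A decomposition tree with $h=O(\log n)$ satisfying Eq. (3) with $\alpha=O(\log^4n)$ can be found in time $\tilde O(m)$ [20], [21].
- The matrix $K_q$ can be applied to accuracy $\eta$ in time $\tilde O(m\log(1/\eta))$ [22].

**Proposition 7.** *Suppose the ratio of the largest to the smallest weight is $n^{O(1)}$. With high probability, the basis and frequencies of Theorem 1, with $\Lambda=O(\log^{14}n)$, can be computed in time $\tilde O(m)$. For fixed $\varepsilon$, the transform $\Phi$ of Theorem 2 and its inverse can then be applied to any accuracy $\eta$ in time $m\,\mathrm{polylog}(n/\eta)$.*

*Proof.* The nonzero spectrum lies in a known range of $O(\log n)$ octaves. Summing over the corresponding $j$, the matrix $\sum_j2^j(I-K_{4^j})$ is within constant factors of $\sqrt L$.

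Attach to each vertex a pendant copy by an edge of weight $q$. The Schur complement onto the copies is $q(I-K_q)$. We thus obtain a graph $\mathcal H$ with $\tilde O(n)$ edges whose Laplacian is within constant factors of $\sqrt L$. Deleting its edges of negligible weight makes its weights polynomially bounded.

Both $E_2$ and, by the coarea formula, $E_1$ change only by constant factors. So Propositions 1 and 2 hold for this $\mathcal H$, up to constants. Compute its decomposition tree and the numbers $c(T)$. The constructions in Propositions 3 and 5 then require only sorting and partial sums at each of the $h$ levels.

In Theorem 2, only $O(\log n)$ of the $D_k$ are nonzero. Take $\chi$ in the Gevrey class of order $2$. Then $A_k$ and $B_k$ are approximated within $\eta$ by polynomials of degree $O(\log^2(1/\eta))$ in a suitable $K_q$.

The spectrum of $\tilde P_k$ is within $1/10$ of $\{0,1\}$, and that of $Y^\top Y$ lies in $[1/4,9/4]$. So $P'_k$ and $(Y^\top Y)^{-1/2}$ are approximated by polynomials of degree $O(\log(1/\eta))$ in these matrices. Evaluating such a polynomial of degree $d$ amplifies errors by at most $e^{O(d)}$. There are three nested evaluations, so the number of solves and the logarithm of their inverse accuracy are both $\mathrm{polylog}(n/\eta)$. ∎

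## VI. Conclusion

Random forests express graph smoothing as an average over many partitions. Up to polylogarithmic factors, one hierarchy of partitions already describes the eigenvalues and frequency bands of any weighted graph. Its Haar basis diagonalizes $L^s$ for $0<s\le1/2$, no larger exponent is possible, and a small rotation of it diagonalizes $L$. It remains open to close the gap between $\log n$ and $\log^{13}n$, and to find a construction whose constants are small enough for practical use.
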